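\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mab}{M_{\alpha,\beta}}

\title{Steering swarms between flocks: worst-case lower bounds on amplitude, time and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar swarm of $N$ self-propelled agents is known to be controllable to any flock when the control bound exceeds both the peak propulsion $\Mab$ and the largest interaction force $M_F$. It is shown that $M_F$ can be replaced by $(\frac12+O(N^{-1/2}))M_F$, and that amplitudes below $\frac14M_F-\Mab$ do not suffice in general. Above the first value, flocks of diameter at most $R$ are connected in time $O(R)$ for every potential of range $R$. For amplitudes below $cM_F$, with $c$ a small absolute constant and $\Mab\leq cM_F$, we construct potentials with uniformly Lipschitz forces and any range $R\geq CN^{10}$ for which two flocks are connected, but only in time $R^{\Omega(N)}$. In the same regime, approximating the least amplitude connecting two flocks within any constant factor is PSPACE-hard.
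\end{abstract}

\section{Introduction}

We study the limits of controllability for the planar swarming model
\begin{equation}\label{syst}
\dot x_i=v_i,\qquad \dot v_i=f(v_i)-F_i(x)+u_i,\qquad i=1,\dots,N,
\end{equation}
in which self-propulsion and interaction are given by
$$
f(v)=(\alpha-\beta|v|^2)v,\qquad F_i(x)=\frac1N\sum_{j=1}^N\nabla W(x_i-x_j),\qquad W(x)=U(|x|),
$$
with $\alpha\geq0$ and $\beta>0$. Controls are measurable and satisfy $\|u(t)\|=\max_i|u_i(t)|\leq M$. We call $U$ \emph{admissible} if $W$ is $C^2$, if $U,U',U''$ are bounded and if $U'(r)\to0$ as $r\to+\infty$. Two forces set the scale of the problem:
$$
\Mab=\max_{s\geq0}(\alpha s-\beta s^3)=\sqrt{\frac{4\alpha^3}{27\beta}},\qquad M_F=\sup_{r>0}|U'(r)|.
$$
A \emph{profile} is a configuration $x^*$ with $F(x^*)=0$. Its \emph{flock manifold} $\mathcal F(x^*)$ consists of the states whose positions are a rotation and translation of $x^*$ and whose velocities are all equal, of modulus $\sqrt{\alpha/\beta}$. The diameter of a configuration is $\max_{i,j}|x_i-x_j|$.

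The model goes back to \cite{Levine,Dorsogna}. Its controllability was established by Carrillo, Kalise, Rossi and Tr\'elat \cite[Theorem 1]{CKRT}: for admissible potentials, some flock can be approached from any state if $M>\Mab$, and every flock can be approached if
\begin{equation}\label{old}
M>\max(\Mab,M_F).
\end{equation}
The control time is not estimated there. Remark 5 of \cite{CKRT} points to the black holes of \cite{PPT} as an obstruction for small $M$, and suggests that weaker conditions should suffice for particular potentials. Minimal times are known for crowds steered from a fixed control region \cite{DMR}, where the limitation is the location of the control rather than its size.

Lower bounds of a combinatorial nature are familiar in motion planning. Reconfiguration is PSPACE-hard for planar linkages \cite{HJW} and for sliding blocks \cite{HSS,HD}, and this often comes with superpolynomially long solutions \cite{BC}. For swarms, the closest result that we know is due to Becker et al.\ \cite{Becker}: finding a shortest control sequence is PSPACE-complete for particles that receive one common input in a maze. These constructions use rigid bars, hard contacts or obstacles, and \eqref{syst} has none. Its agents are identical, can pass through each other, and each has its own control. Moreover, one agent exerts a force at most $M_F/N$ on another, which the control overcomes when $N$ is large.

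Our goal is to determine how far the condition $M>M_F$ in \eqref{old} can be relaxed. We first show that, for large $N$, it can be improved by a factor two, and by no more than a factor four when $\Mab$ is negligible compared with $M_F$. One may still hope to identify the potentials and flocks for which much smaller controls suffice, and to steer those efficiently. Our main construction rules out both hopes when $\Mab/M_F$ is small: recognizing these cases is PSPACE-hard, and the control time can be $e^{\Omega(N\log N)}$. The potentials are built for this purpose and their range grows polynomially with $N$. We make no claim of this kind for the Morse potential.

Section \ref{main} contains the statements and an outline of the construction. Theorem \ref{thm1} is proved in Section \ref{sec1}, the construction is carried out in Section \ref{secP}, and Theorems \ref{thm2} and \ref{thm3} are deduced in Section \ref{sec23}.

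\section{Main results}\label{main}

For two profiles, let $T_M(x^0,x^1)\in[0,+\infty]$ be the infimum of the times in which \eqref{syst} can be steered from a point of $\mathcal F(x^0)$ to a point of $\mathcal F(x^1)$ with $\|u\|\leq M$. We write $T^R_M$ when the diameter of the swarm is also required to remain at most $R$. The least amplitude connecting the profiles is
$$
M^*(x^0,x^1)=\inf\{M>0\mid T_M(x^0,x^1)<+\infty\}.
$$

\subsection{First main result: the control amplitude}

\begin{theorem}\label{thm1}
There is an absolute constant $C_0$ such that, for every $N\geq2$:
\begin{enumerate}
\item Let $U$ be admissible, let $\delta>0$ and assume that
\begin{equation}\label{half}
M\geq\Big(\frac12+\frac{C_0}{\sqrt N}\Big)M_F+\delta .
\end{equation}
Then $T_M(x^0,x^1)<+\infty$ for all profiles. If $U'=0$ on $[R,+\infty)$, with $R\geq1$, and both profiles have diameter at most $R$, then $T_M(x^0,x^1)\leq C(\alpha,\beta,\delta)R$.
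\item If \eqref{half} holds and $M>\Mab$, then every initial state can be steered in finite time to every flock manifold.
\item If $0<M<\frac14K-\Mab$, there are an admissible potential with $M_F=K$, independent of $N$, and two profiles with $T_M(x^0,x^1)=+\infty$.
\end{enumerate}
\end{theorem}

To obtain \eqref{half}, we cut a profile into two halves that are each almost in equilibrium, and slide them apart. The cut is provided by Spencer's theorem \cite{Spencer}. Halving a point set in this way is a standard device of discrepancy theory \cite{Matousek}.

\subsection{Second main result: the control time}

Let $\mathcal U(K,R)$ be the set of admissible potentials with $M_F=K$, $|U''|\leq1$ and $U=0$ on $[R,+\infty)$.

\begin{theorem}\label{thm2}
There is an absolute constant $c>0$ such that, for every $K>0$:
\begin{enumerate}
\item Assume that $\Mab\leq cK$. For all $\eta\in(0,c]$, $N\geq1/(c\eta)$ and $R\geq C(\beta,K)N^{10}$, there are $U\in\mathcal U(K,R)$ and two profiles of diameter at most $R$ such that
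$$
R^{c\eta N}\leq T_{cK}(x^0,x^1)\leq T^R_{\eta K}(x^0,x^1)<+\infty .
$$
\item Let $M,\delta>0$, $R\geq1$ and $U\in\mathcal U(K,R)$. For any two profiles,
$$
T^R_M(x^0,x^1)<+\infty\quad\Longrightarrow\quad T_{M+\delta}(x^0,x^1)\leq\big(C(\alpha,\beta,K,M,\delta)R\big)^{2N}.
$$
\end{enumerate}
\end{theorem}

In particular, fix $M\in(0,cK]$ and take $\eta=M/(2K)$. The examples of the first statement then have minimal time $T_M=R^{\Theta(N)}$, while the same flocks are connected in time $O(R)$ under \eqref{half}. For $R$ of order $N^{10}$, the minimal time is $e^{\Theta(N\log N)}$.

\subsection{Third main result: computing the least amplitude}

We need a finite description of potentials. A \emph{table} is a finite list of integers $h(2)=0,h(3),h(4),\dots$ in $[-10,3]$, continued by zeros. Functions given on the integers are always extended by
$$
h(k+s)=h(k)+(h(k+1)-h(k))\chi(s),\qquad \chi(s)=3s^2-2s^3,\quad s\in[0,1].
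$$
A table defines a compactly supported potential $\hat U$ through
\begin{equation}\label{table}
\hat U'(r)=\begin{cases}1200\,r&\text{if }0\leq r\leq1,\\ 1200(2-r)^2(3r-2)&\text{if }1\leq r\leq2,\\ 4h(r)&\text{if }r\geq2.\end{cases}
\end{equation}
The function $\hat W=\hat U(|\cdot|)$ is $C^2$. Its Hessian is bounded by an absolute constant, and by $78$ outside the disc of radius $2$. The number $\hat K=\max|\hat U'|$ does not depend on the table. Given $K$ and a unit of length $\lambda$, the associated \emph{tabulated potential} is
$$
U(r)=K_0\lambda\,\hat U(r/\lambda),\qquad K_0=K/\hat K,
$$
for which $M_F=K$.

\begin{theorem}\label{thm3}
Fix $\alpha,\beta$ and $K>0$ with $\Mab\leq cK$, and fix $\vartheta\in(0,1)$. For a suitable $\lambda=\lambda(\beta,K)$, the following problem is PSPACE-hard. Given a table and two profiles of $N$ agents, with rational coordinates in the unit $\lambda$, distinguish between
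$$
M^*(x^0,x^1)\leq N^{-\vartheta}M_F\qquad\text{and}\qquad M^*(x^0,x^1)\geq cM_F .
$$
\end{theorem}

\begin{remark}[On the optimality of \eqref{old}]
One always has $M^*\leq M_F$. Unless $\mathrm P=\mathrm{PSPACE}$, every upper bound on $M^*$ computable in polynomial time remains at least $cM_F$ on infinitely many instances whose true value is at most $N^{-\vartheta}M_F$. In particular, $M^*$ cannot be approximated in polynomial time within any constant factor.
\end{remark}

\begin{remark}[Approximate controllability]
The lower bounds of Theorems \ref{thm2} and \ref{thm3} are proved for a larger target: each agent only has to come within distance $1/2$ of its place in a rotated and translated copy of $x^1$, with any velocity.
\end{remark}

Both lower bounds come from a simulation of the following discrete systems.

\begin{definition}
A \emph{puzzle} has $n$ counters with values in $\{1,\dots,q\}$, $q\geq2$, and $m\geq1$ rules. Rule $a\in\{1,\dots,m\}$ consists of a counter $j_a$, a level $l_a\in\{1,\dots,q-1\}$, a set $I_a$ of counters with $j_a\notin I_a$, and values $(\nu_{a,i})_{i\in I_a}$. It allows counter $j_a$ to switch between $l_a$ and $l_a+1$ whenever each $i\in I_a$ has the value $\nu_{a,i}$. Counter $n$ is a \emph{reference}: it equals $1$ in all states, no rule moves it, and every rule requires it to equal $1$. We denote by $d(p^0,p^1)\leq+\infty$ the least number of switches between two states.
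\end{definition}

\begin{proposition}\label{prop}
There are an absolute constant $c_0\in(0,1)$ and a length $\lambda=\lambda(\beta,K)\geq1$ with the following property. Assume that $\Mab\leq c_0K$. Given a puzzle and $N\geq n/c_0$, set
$$
B=\max\big(N,\,40000(m+1)q\big),\qquad R_0=2\lambda B^5 .
$$
There are a tabulated potential in $\mathcal U(K,R_0)$ and, for every state $p$, a profile $x[p]$ of diameter at most $R_0$, such that:
\begin{enumerate}
\item if $d(p^0,p^1)<+\infty$, then $T^{R_0}_M(x[p^0],x[p^1])<+\infty$ for $M=Kn/(c_0N)$;
\item $T_{c_0K}(x[p^0],x[p^1])\geq4\,d(p^0,p^1)$.
\end{enumerate}
The table and the rational coordinates of $x[p]/\lambda$ are computable in time polynomial in $B$.
\end{proposition}

\paragraph{Step 1: Building the potential}
Most agents belong to four heavy groups: a hub, and three groups on a circle around it, called the frame and the two cards. Each counter is a single agent on its own much larger circle around the hub, and its value is read from its angle. Counters hardly act on each other. They are coupled because they all feel the same cards, like the automata reading a common word in Kozen's intersection problem \cite{Kozen}.

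\paragraph{Step 2: Performing legal moves}
In suitable units, the hub can retain a counter against an outward push of $3$. The frame pushes by $6$ on walls separating the values. A card placed on rule $a$ lowers one wall by $2$, and pushes by $2$ on the counters that violate the rule. Thus one card is harmless, and two cards open the wall. Legal moves can be made along a path on which all forces are $O(n/N)$.

\paragraph{Step 3: Rigidity of the heavy groups}
For small controls, every trajectory is uniformly close to a first-order motion. We deduce that the heavy groups stay assembled and move slowly, for all time.

\paragraph{Step 4: Excluding illegal moves}
An illegal move exposes some counter to a push of at least $4$. This counter is expelled before the cards can be withdrawn, and it can never come back.

\section{Proof of Theorem \ref{thm1}}\label{sec1}

We use an elementary form of quasi-static deformation (see \cite{CT,CKRT}).

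\begin{lemma}\label{qs}
Let $X$ be a continuous path of configurations on $[0,1]$ with $\|F(X)\|\leq M-\delta$, $\delta>0$, and let $|\bar v|=\sqrt{\alpha/\beta}$. Then $X(0)$ can be steered to a translate of $X(1)$, with all velocities equal to $\bar v$ at both ends, without exceeding the largest diameter along $X$. If $X$ is a segment, a time $C(\alpha,\beta,\delta)(1+\|X(1)-X(0)\|)$ is enough.
\end{lemma}

\begin{proof}
For a segment of length $\ell$, set $x_i(t)=t\bar v+X_i(\chi(t/T))$. Then $|\dot x_i-\bar v|\leq2\ell/T$ and $|\ddot x_i|\leq6\ell/T^2$. Since $f(\bar v)=0$, the control $u_i=\ddot x_i-f(\dot x_i)+F_i(x)$ is bounded by $M$ for $T=C(1+\ell)$. In general, replace $X$ by an inscribed polygon on which $\|F\|\leq M-\delta/2$, and note that the diameter is a convex function of the configuration.
\end{proof}

\subsection{Proof of the first two statements}

Spencer's theorem \cite{Spencer} states that, for every real $k\times k$ matrix with entries in $[-1,1]$, some vector of signs has an image with all entries at most $C\sqrt k$ in modulus, $C$ being absolute. We use it with $k=2N+1$, after adding zero columns. For each configuration $x$, it gives $\omega\in\{-1,1\}^N$ such that
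\begin{equation}\label{disc}
\Big|\sum_j\omega_j\Big|\leq C_0\sqrt N,\qquad \Big|\sum_j\omega_j\nabla W(x_i-x_j)\Big|\leq C_0\sqrt N\,M_F\quad\text{for all } i.
\end{equation}
Let $x^0,x^1$ have diameter at most $R$ and satisfy $\|F(x^0)\|,\|F(x^1)\|\leq\delta$. Let $\omega^0,\omega^1$ be their signs. Choose $\ell\geq R$ with $|U'|\leq\delta/2$ on $[\ell,+\infty)$. Consider the configurations
$$
X_i=(1-s)x_i^0+sx_i^1+(a_0\omega_i^0,\,a_1\omega_i^1),
$$
where $(a_0,a_1,s)$ runs along the polygon
$$
(0,0,0)\to(\ell,0,0)\to(\ell,\ell,1)\to(0,\ell,1)\to(0,0,1).
$$
Each sign class contains at most $\frac12(N+C_0\sqrt N)$ agents, so it exerts a force at most $\frac12(1+C_0/\sqrt N)M_F$ on any agent.

On the first segment, the two classes of $\omega^0$ move rigidly. The contribution to $F_i$ of the class containing $i$ is therefore constant, equal to
$$
\frac12F_i(x^0)+\frac{\omega_i^0}{2N}\sum_j\omega_j^0\nabla W(x_i^0-x_j^0).
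$$
By \eqref{disc} and \eqref{half}, $\|F(X)\|\leq M-\delta/2$. The last segment is treated in the same way. On the two middle segments, one of $a_0,a_1$ equals $\ell$. The corresponding classes are then at distance at least $2\ell-R\geq\ell$, and the same bound holds.

Lemma \ref{qs} gives the first statement. When $U'=0$ on $[R,+\infty)$, we take $\ell=R$ and translate $x^1$ so that $x^1_1=x^0_1$; the polygon then has length $O(R)$.

If $M>\Mab$, then for every $\eps>0$ any state can be steered in finite time to a state $(x^0,0)$ with $\|F(x^0)\|\leq\eps$ \cite[Section 4.1]{CKRT}. Under the control $u_i=F_i(x^0)+\eps\bar v$, all velocities equal $s(t)\bar v$ with $\dot s=\alpha s(1-s^2)+\eps$, and they reach $\bar v$ in finite time. For small $\eps$ we can then follow the polygon above. This proves the second statement.

\subsection{Proof of the third statement}

Set $\Theta=\frac25(M+K+6\Mab)$. The assumption means that $3\delta:=K-2M-\Theta$ is positive. Let $S>0$ solve $\beta S^3-\alpha S=M+K$. When $M_F=K$, speeds never exceed $S$ on a trajectory issued from a flock. Since $\alpha S-\beta S^3/36\leq6\Mab$, we have
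$$
\tfrac2{3\sqrt3}\beta S^3\leq\tfrac2{3\sqrt3}\cdot\tfrac{36}{35}(M+K+6\Mab)\leq\Theta .
$$
We claim that, for $|v|,|v'|\leq S$ and $|e|=1$,
\begin{equation}\label{fr}
p:=v\cdot e\geq p':=v'\cdot e\quad\Longrightarrow\quad(f(v)-f(v'))\cdot e\leq\Theta .
\end{equation}
If $p\geq0\geq p'$, the scalar product is at most $2\Mab\leq\Theta$. If $p\geq p'\geq0$, it is at most
$$
\alpha p-\beta p^3+(\beta S^2-\alpha)p'\leq\beta S^2p-\beta p^3\leq\tfrac2{3\sqrt3}\beta S^3 .
$$
The last case follows by replacing $(v,v')$ with $(-v',-v)$.

For $\ell$ large, choose an admissible $U$ with $M_F=K$, vanishing on $[2\ell,+\infty)$, and such that $U'(r)=(K-\delta)r/\ell$ on $[0,\ell+\sqrt\ell]$. Let $x^0$ place all agents at one point, and let $x^1$ have all mutual distances larger than $2\ell$. Both are profiles.

Start from $\mathcal F(x^0)$. As long as the diameter is at most $\ell+\sqrt\ell$, we have $F_i-F_j=(K-\delta)(x_i-x_j)/\ell$. If $r=|x_i-x_j|\geq\ell$ and $\dot r\geq0$, then \eqref{fr} yields
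$$
\ddot r\leq4S^2/\ell+\Theta+2M-(K-\delta)\leq-\delta .
$$
Thus $\frac12\max(\dot r,0)^2+\delta r$ is nonincreasing while $r\geq\ell$, and $r\leq\ell+2S^2/\delta<\ell+\sqrt\ell$. The diameter never reaches $\ell+\sqrt\ell$, so $\mathcal F(x^1)$ is not reached. \qed

\section{Proof of Proposition \ref{prop}}\label{secP}

Set $\sigma=(K_0/\beta)^{1/3}$, $x=\lambda y$, $v=\sigma w$ and $t=\lambda\tau/\sigma$. With primes for derivatives in $\tau$, the system becomes
\begin{equation}\label{resc}
y_i'=w_i,\qquad \mu w_i'=-g(w_i)+\hat\alpha w_i-\Phi_i(y)+u_i/K_0,
\end{equation}
where $g(w)=|w|^2w$, $\Phi_i(y)=\frac1N\sum_j\nabla\hat W(y_i-y_j)$, and
$$
\mu=\frac{\sigma^2}{\lambda K_0},\qquad\hat\alpha=\frac{\alpha\sigma}{K_0}=\Big(\frac{27\Mab^2}{4K_0^2}\Big)^{1/3}.
$$
Let $\eps>0$ be a small absolute constant. We take $\lambda\geq\max(1,\sigma)$ so large that $\mu\leq\eps$ and $|U''|\leq1$. We take $c_0$ so small that $\hat\alpha$, $c_0K/K_0$ and $n/N$ are at most $\eps$. Note that $1/B\leq n/N$ and $n\leq B$.

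In this section, the constants in $C$ and $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity bounded by a function of $\eps$ alone that tends to $0$ with $\eps$. These bounds are thus uniform in the puzzle, in $N$, in the control and in time.

\subsection{Proof of Step 1}

Define
$$
L=2000q,\quad b=B^2,\quad \rho_i=B^5+3bi\quad(1\leq i\leq n),\quad (o_1,o_2,o_3)=(B,2B,4B),
$$
so that $(m+1)L\leq B/20$. Agents $1,\dots,n$ are the counters. The others are divided as evenly as possible into the hub $\mathcal G_0$, the frame $\mathcal G_1$ and the cards $\mathcal G_2,\mathcal G_3$. Each group has $N/4+O(n)$ agents. Let $z_k$ be the position of a fixed agent of $\mathcal G_k$.

\paragraph{The table}
Five pairs of groups, called \emph{links}, are given intervals
$$
J_{01}=J_{02}=J_{03}=\{b\},\quad J_{12}=[B-(m+1)L,B+L],\quad J_{23}=[2B-\tfrac L2,2B+\tfrac L2].
$$
Define functions $A$ and $D_1,\dots,D_n$ by listing their nonzero values at integers $z$. The last two lines apply to every rule $a$.
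\begin{align*}
A(z)&=6&&\text{if }|z-100l-50|\leq5\text{ for some }l\in\{0,\dots,q\},\\
D_i(z-aL)&=-2&&\text{if }i=j_a\text{ and }|z-100l_a-50|\leq10,\\
D_i(z-aL)&=2&&\text{if }i\in I_a,\ |z|\leq300q\text{ and }z\neq100\nu_{a,i}.
\end{align*}
The entries coming from different rules do not overlap, and all these functions are supported in $[-B/10,B/10]$. The table vanishes except for
\begin{gather*}
h(\min J_{kk'}-1)=-1,\qquad h(\max J_{kk'}+1)=1,\\
h(\rho_i-1)=-10,\qquad h(\rho_i+1)=3,\qquad h(\rho_i+2)=-10,\\
h(\rho_i+o_1+z)=-A(z),\qquad h(\rho_i+o_2+z)=h(\rho_i+o_3+z)=-D_i(z),
\end{gather*}
where $|z|\leq B/3$. These ranges are disjoint, and $h=0$ on $[2B^5,+\infty)$. Hence $U\in\mathcal U(K,R_0)$. The function $Z(\zeta)=h(\rho_i+\zeta)$, $\zeta\in[-1,2]$, restricts to an increasing homeomorphism from $[-1,1]$ onto $[-10,3]$, and $Z(0)=0$.

\paragraph{Coordinates}
Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. With the convention $s_1=0$, we use coordinates $\theta,b_k,s_k,\zeta_i,\xi_i$ defined by
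\begin{align*}
z_k&=z_0+b_k\,e\Big(\theta-\frac{o_k-s_k}b\Big),&&k=1,2,3,\\
y_i&=z_0+(\rho_i+\zeta_i)e_i,\quad e_i=e\Big(\theta+\frac\pi2+\frac{\xi_i-\zeta_i}b\Big),&&i=1,\dots,n.
\end{align*}
Along a trajectory, the angles are lifted continuously. Suppose that $|b_k-b|\leq1$ and $|s_k|\leq B/10$ for all $k$. For $1\leq k<k'\leq3$, put $\Delta=o_{k'}-s_{k'}-o_k+s_k\in[B/2,4B]$. Then $|z_k-z_{k'}|^2=(b_k-b_{k'})^2+4b_kb_{k'}\sin^2(\Delta/2b)$, so that
\begin{equation}\label{geo1}
|z_k-z_{k'}|=o_{k'}-s_{k'}-o_k+s_k+O(1/B).
\end{equation}
Suppose in addition that $\zeta_i\in[-1,2]$ and $|\xi_i|\leq B/10$ for some $i$. Then
\begin{equation}\label{geo2}
\begin{split}
|y_i-z_k|&=\rho_i+\zeta_i+b_k\sin\frac{o_k-s_k+\xi_i-\zeta_i}b+O(b^2/\rho_i)\\
&=\rho_i+o_k+\xi_i-s_k+O(1/B).
\end{split}
\end{equation}
Since $h$ is Lipschitz, it follows that
\begin{equation}\label{push}
\sum_{k=0}^3h(|y_i-z_k|)=Z(\zeta_i)-H_i+O(1/B),
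\end{equation}
where
$$
H_i=A(\xi_i)+D_i(\xi_i-s_2)+D_i(\xi_i-s_3)
$$
is the outward push on counter $i$. Finally, whatever the angles, the direction of $y_i-z_k$ is $e_i+O(b/\rho_i)$ as soon as $\zeta_i\geq-1$ and $|b_k-b|\leq1$. If the groups have diameter at most $d_0$, we then have
\begin{equation}\label{force}
\Phi_i=e_i\sum_{k=0}^3h(|y_i-z_k|)+O(d_0+n/N),\qquad i=1,\dots,n.
\end{equation}

\paragraph{The profiles}
For a state $p$, let $y[p]=x[p]/\lambda$ be a configuration in which each group is concentrated at one point and
\begin{equation}\label{prof}
z_0=0,\quad b_k=b,\quad|s_k|\leq1,\quad\zeta_i=0,\quad|\xi_i-100p_i|\leq1 .
\end{equation}
All radii are integers, so the rational parametrization of the circle provides such a configuration with rational coordinates in polynomial time.

Every pair force vanishes in $y[p]$. Indeed, the links have their lengths in their intervals, and $|z_1-z_3|=3B+O(1)$. We have $h(\rho_i)=0$, and $A$, $D_i$ vanish within distance $10$ of the arguments $\xi_i$, $\xi_i-s_k$ given by \eqref{geo2}. The distances between counters lie in $[3b,B^5/2]$, where $h=0$. Thus $x[p]$ is a profile, and its diameter is at most $R_0$.

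\subsection{Proof of Step 2}

We keep the groups concentrated, with $z_0$ and $\theta$ fixed and $b_k=b$. It is enough to move $(s_2,s_3,\xi)$ continuously from its value in $y[p^0]$ to its value in $y[p^1]$ under the constraints
\begin{equation}\label{safe}
-L\leq s_2\leq(m+1)L,\quad|s_2-s_3|\leq L/2,\quad 99\leq\xi_i\leq100q+1,\quad H_i\leq2 .
\end{equation}
Indeed, since $H_i\geq-4$, we can set $\zeta_i=Z^{-1}(H_i)\in[-1,1]$. By \eqref{push} and \eqref{force}, the force on each counter is $O(n/N)$. By \eqref{geo1}, so is the force on each heavy agent. The diameter remains at most $2B^5$. For $c_0$ small, Lemma \ref{qs} then gives the first statement of the proposition.

Within \eqref{prof} all $H_i$ vanish, so we may assume that $s_2=s_3=0$ and $\xi_i=100p_i$ at both ends. Call a card \emph{idle} if its coordinate $s$ satisfies $|s-aL|\geq L/4$ for every rule $a$. An idle card contributes nothing to any $H_i$. While $\xi_i=100p_i$ we have $A(\xi_i)=0$, and therefore $H_i\leq2$ provided one card contributes nothing. The cards can thus travel together through the idle intervals, and one after the other across each interval $[aL-L/4,aL+L/4]$.

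Suppose that rule $a$ applies to the current state. Bring both cards to $aL-L/4$ and move $s_2$ to $aL$. This card now contributes nothing: each $i\in I_a$ sits at the zero $100\nu_{a,i}$ of $D_i(\cdot-aL)$, and $\xi_{j_a}$ is at distance $50$ from $100l_a+50$. We can therefore move $s_3$ to $aL$ as well. Next, move $\xi_{j_a}$ from one end of $[100l_a,100l_a+100]$ to the other. Wherever $A>0$ on this interval, both cards contribute $-2$, so that $H_{j_a}\leq2$. Finally, withdraw the cards in reverse order.

Performing the switches from $p^0$ to $p^1$ in this way, and returning the cards to $0$, gives a path satisfying \eqref{safe}.

\subsection{Proof of Step 3}

From now on we consider any trajectory issued from $\mathcal F(x[p^0])$ with $\|u\|\leq c_0K$. Let $G(\Phi)=|\Phi|^{-2/3}\Phi$ be the inverse of $g$. It is uniformly continuous.

\begin{lemma}\label{damp}
For every agent and at all times, $w_i=-G(\Phi_i)+o(1)$.
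\end{lemma}

\begin{proof}
Initially $\Phi_i=0$ and $|w_i|^2=\hat\alpha$. Since $|\Phi_i|\leq\hat K$, equation \eqref{resc} gives $|w_i|\leq C$ for all $i$, and hence $|\Phi_i'|\leq C$. By Young's inequality,
$$
\mathcal E_i=\tfrac14|w_i|^4+\tfrac34|\Phi_i|^{4/3}+w_i\cdot\Phi_i
$$
is nonnegative, and it vanishes exactly when $r_i:=g(w_i)+\Phi_i=0$. Almost everywhere,
$$
\mathcal E_i'=r_i\cdot w_i'+(G(\Phi_i)+w_i)\cdot\Phi_i'\leq-\mu^{-1}|r_i|(|r_i|-C\eps)+C .
$$
The pair $(w_i,\Phi_i)$ stays in a fixed compact set. For each $\gamma>0$, $|r_i|$ has a positive lower bound on the part of this set where $\mathcal E_i\geq\gamma$. If $\eps$ is small in terms of $\gamma$, then $\mathcal E_i'<0$ there, and $\mathcal E_i(0)=\hat\alpha^2/4<\gamma$. Thus $\mathcal E_i=o(1)$ at all times, and the conclusion follows by compactness.
\end{proof}

\begin{lemma}\label{rigid}
At all times, the groups have diameter $o(1)$, the length of each link is within $o(1)$ of its interval, and $z_k'=o(1)$ for $k=0,\dots,3$. Moreover, $|s_k|<B/10$ and $|s_2-s_3|\leq L/2+1$.
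\end{lemma}

\begin{proof}
Consider the maximal initial time interval on which the groups have diameter at most $1/2$, the links are within $1/2$ of their intervals, and $|s_k|\leq B/10$. We prove the assertions on this interval. They improve all three conditions strictly, so they then hold at all times.

By \eqref{geo1}, $-L-1\leq s_2\leq(m+1)L+1$ and $|s_2-s_3|\leq L/2+1$. Hence $|s_k|\leq(m+2)L<B/10$. Distinct groups are at distance at least $B/2$.

Let $i,j$ belong to the same group, and write $y_i-y_j=re$ with $r>0$ and $|e|=1$. Within the group the force is linear, by \eqref{table}. The other groups act where the Hessian of $\hat W$ is at most $78$, and the counters have total weight at most $\eps$. Therefore
$$
|\Phi_i-\Phi_j-300\,re|\leq(78+C\eps)r\leq80r .
$$
The matrix $Dg(w)$ is symmetric, with eigenvalues $|w|^2$ and $3|w|^2$. Averaging it on the segment from $G(\Phi_j)$ to $G(\Phi_i)$ gives
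$$
G(\Phi_i)-G(\Phi_j)=Q^{-1}(\Phi_i-\Phi_j),\qquad\gamma\,\mathrm{Id}\leq Q\leq3\gamma\,\mathrm{Id},\qquad0<\gamma\leq C,
$$
with $Q$ symmetric. By Lemma \ref{damp},
$$
r'\leq-(100-80)r/\gamma+o(1)\leq-r/C+o(1).
$$
As $r(0)=0$, we get $r=o(1)$.

The pair $(1,3)$ does not interact, since $|z_1-z_3|\in[2.8B,3.2B]$. Consequently $\Phi_i=P_k+o(1)$ for $i\in\mathcal G_k$, where $P_k=\nabla_{z_k}E$ and
$$
E=\sum_{\text{links }kk'}\int_0^{\delta_{kk'}}\chi(s)\,ds,\qquad\delta_{kk'}=\operatorname{dist}(|z_k-z_{k'}|,J_{kk'}).
$$
The vector $P_k$ is a sum of tensions of modulus $\chi(\delta_{kk'})$, directed along the links at $z_k$. Exactly two links meet at $z_1$, and by the law of cosines the cosine of their angle is $O(1/B)$. The same is true at $z_3$. These four tensions are thus bounded by $C(|P_1|+|P_3|)$. The fifth one, on the link $02$, is then bounded using $P_2$. Since $\chi$ is increasing, we obtain $E\leq C\max_k|P_k|$. Lemma \ref{damp} now yields
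$$
E'=-\sum_k|P_k|^{4/3}+o(1)\leq-E^{4/3}/C+o(1).
$$
As $E(0)=0$, we have $E=o(1)$. It follows that $\delta_{kk'}$, $P_k$ and $z_k'$ are all $o(1)$.
\end{proof}

\subsection{Proof of Step 4}

Assume that, at the rescaled time $T$, every agent is within distance $1/2$ of its place in a rotated and translated copy of $y[p^1]$. We prove that $T\geq4\,d(p^0,p^1)$. Since $\lambda\geq\sigma$, this gives the second statement of the proposition.

\paragraph{Expulsion is irreversible}
By \eqref{force} and Lemmas \ref{damp} and \ref{rigid}, as long as $\zeta_i\geq-1$,
\begin{equation}\label{zeta}
\zeta_i'=(w_i-z_0')\cdot e_i=-\Big(\sum_{k=0}^3h(|y_i-z_k|)\Big)^{1/3}+o(1),
\end{equation}
with the real cube root. If $\zeta_i\in\{-1,2\}$, the term $k=0$ equals $-10$ and each other term is at most $3$, whatever the angles. Thus $\zeta_i'>0$ at these two levels. Since $\zeta_i(0)=0$ and $|\zeta_i(T)|\leq1$, we conclude that
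\begin{equation}\label{alive}
-1<\zeta_i<2\quad\text{on }[0,T].
\end{equation}

The angular velocity of $z_k$ about $z_0$ is $o(1)/b$, and that of $y_i$ is $O(1/\rho_i)$. Hence
\begin{equation}\label{slow}
s_k'=o(1),\qquad(\xi_i-\zeta_i)'=o(1).
\end{equation}
By \eqref{alive} and \eqref{slow}, each $\xi_i-s_k$, $k=1,2,3$, varies by at most $4$ on any subinterval of $[0,T]$ of length at most $4$.

Write $\underline\psi(z)=\min_{[z-4,z+4]}\psi$. At any time $\tau\leq T-4$ at which $50\leq\xi_i\leq100q+50$, we must have
\begin{equation}\label{survive}
\underline A(\xi_i)+\underline D_i(\xi_i-s_2)+\underline D_i(\xi_i-s_3)<4 .
\end{equation}
Otherwise $H_i\geq4$ on $[\tau,\tau+4]$. Since $Z\leq3$, \eqref{push} and \eqref{zeta} would give $\zeta_i'\geq1-o(1)$ on this interval, contradicting \eqref{alive}.

\paragraph{Walls are only touched legally}
We say that counter $j$ \emph{touches wall} $l\in\{0,\dots,q\}$ if $\xi_j=100l+50$, and that it \emph{has value} $l$ if $|\xi_j-100l|<50$. By \eqref{geo2} applied to $|y_j-z_1|$,
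\begin{equation}\label{end}
|\xi_j(T)|\leq B/10\quad\Longrightarrow\quad|\xi_j(T)-100p^1_j|\leq4 .
\end{equation}
Suppose that $j$ touches wall $l$ at time $\tau$, and that all $\xi_i$ have remained in $[50,100q+50]$ up to that time. Then $\tau\leq T-4$, since otherwise $\xi_j(T)$ would be within $4$ of the wall, contrary to \eqref{end}.

We have $\underline A(\xi_j)=6$ and $D_j\geq-2$. By \eqref{survive}, $\underline D_j(\xi_j-s_k)<0$ for both $k=2$ and $k=3$. There are thus rules $a_2,a_3$, both moving counter $j$, such that
$$
|s_k-a_kL-100(l-l_{a_k})|<15,\qquad k=2,3.
$$
Lemma \ref{rigid} gives $|a_2-a_3|L\leq L/2+100q+31<L$. Hence $a_2=a_3=:a$. Put $\kappa=l-l_a$, so that $|\kappa|\leq q-1$.

Let $i\in I_a$. For $k=2,3$, the number $\xi_i-s_k+aL$ is within $15$ of $\xi_i-100\kappa$, and its modulus is therefore at most $200q$. Since $A\geq0$, \eqref{survive} shows that $\underline D_i(\xi_i-s_k)<2$ for at least one card. By the definition of $D_i$, for this card $\xi_i-s_k+aL$ is within $5$ of $100\nu_{a,i}$. Consequently
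\begin{equation}\label{test}
|\xi_i-100(\kappa+\nu_{a,i})|<20\qquad\text{for all }i\in I_a .
\end{equation}
We have seen that a counter can touch a wall only if some rule moves it. The reference counter has therefore touched no wall, and $50<\xi_n<150$. Taking $i=n$ in \eqref{test} gives $\kappa=0$.

To sum up, at time $\tau$ there is a rule $a$ such that
\begin{equation}\label{legal}
|s_2-aL|<15,\qquad j=j_a,\qquad l=l_a,\qquad\text{each }i\in I_a\text{ has value }\nu_{a,i}.
\end{equation}
Since $1\leq l_a\leq q-1$, there is no first time at which wall $0$ or wall $q$ is touched. Thus all $\xi_i$ stay in $(50,100q+50)$ on $[0,T]$, and \eqref{legal} holds whenever a wall is touched.

\paragraph{Counting the switches}
The touching times form a closed subset of $(0,T-4]$. Divide it into blocks by cutting at every gap of length at least $4$. Each block is followed by an open interval of length $4$ free of touching times, so there are at most $T/4$ blocks.

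By \eqref{slow} and the first condition of \eqref{legal}, two touching times less than $4$ apart involve the same rule. Each block therefore involves a single rule, and the states before and after it are equal or differ by one legal switch. The initial state is $p^0$, and the final state is $p^1$ by \eqref{end}. Hence $d(p^0,p^1)\leq T/4$. \qed

\section{Proof of Theorems \ref{thm2} and \ref{thm3}}\label{sec23}

We take $c=c_0/40$.

\subsection{Proof of the first statement of Theorem \ref{thm2}}

We use the classical reflected Gray code in base $q$. With one counter and all $q-1$ switches allowed, the graph of states is a path with $q$ vertices. Suppose that it is a path with $q^k$ vertices for $k$ counters. Allow counter $k+1$ to switch between $l$ and $l+1$ when the first $k$ counters are at the last vertex of this path, for $l$ odd, or at its first vertex, for $l$ even. These $q-1$ new rules produce a path with $q^{k+1}$ vertices.

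After adding the reference, we obtain a puzzle with $n$ counters and $m=(n-1)(q-1)$ rules, having two states at distance $q^{n-1}-1$. Choose
$$
n=\lfloor c_0\eta N\rfloor,\qquad q=\lceil R^{1/20}\rceil .
$$
Since $c_0\eta N\geq40$, we have $n-1\geq20c\eta N$. Moreover $B\leq40000Nq^2$, so that $R_0\leq C\lambda N^5R^{1/2}\leq R$ when $R\geq C(\beta,K)N^{10}$. Proposition \ref{prop} gives $T^R_{\eta K}<+\infty$ and
$$
T_{cK}\geq T_{c_0K}\geq4(q^{n-1}-1)\geq R^{c\eta N}.
$$

\subsection{Proof of the second statement of Theorem \ref{thm2}}

Take a connecting trajectory on $[0,T]$ with diameter at most $R$. Its speeds are bounded in terms of $\alpha,\beta,K,M$. For fixed $\gamma\in(0,1)$, the reduced state $\pi(t)=(x_i(t)-x_1(t),v_i(t))_i$ stays in a set that can be partitioned into at most $(CR)^{2N}$ cells of diameter at most $\gamma$ in the maximum norm.

Suppose that $\pi(k)$ and $\pi(k')$ lie in the same cell, with $k\leq k'\leq T-1$. There is a cubic polynomial $P$, with $\|P\|_{C^2([0,1])}\leq C\gamma$ and $P(1)=\dot P(1)=0$, such that $t\mapsto x(k'+t)+P(t)$ has reduced state $\pi(k)$ at $t=0$. This curve reaches $\pi(k'+1)$ in unit time. The map $F$ is $2$-Lipschitz for the maximum norm, and $f$ is locally Lipschitz. The corresponding control is therefore bounded by $M+\delta$, for a choice of $\gamma$ depending only on $\alpha,\beta,K,M,\delta$.

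Start with $k=0$. While $k<\lfloor T\rfloor$, apply this shortcut with the largest possible integer $k'$, and replace $k$ by $k'+1$. Then follow the original trajectory until time $T$. No cell is used twice, so the total time is at most $(CR)^{2N}+1$. \qed

\subsection{Proof of Theorem \ref{thm3}}

An AND/OR constraint graph is a graph in which the edges at each vertex have weights $(1,1,2)$ or $(2,2,2)$. An orientation is legal if the incoming weight at each vertex is at least $2$. Hearn and Demaine \cite[Corollary 6 in the arXiv version]{HD} proved that it is PSPACE-complete to decide whether two legal orientations are connected by reversals of single edges through legal orientations.

Given such an instance, take $q=2$, one counter for each edge, and a reference counter. Add a rule for each edge $j$ and each orientation of its at most four adjacent edges for which both directions of $j$ satisfy the constraints at its endpoints. There are $m\leq16n$ rules, and the switches from a legal orientation are exactly the permitted reversals. The case $m=0$ is trivial.

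Fix an integer $k>1/(1-\vartheta)$ and let $N=n^k$. After adding a bounded number of unused counters, we have $n/(c_0N)\leq N^{-\vartheta}<c$. Since $B$ is polynomial in $n$, Proposition \ref{prop} produces a table and two profiles in polynomial time. If the orientations are connected, then $M^*\leq N^{-\vartheta}K$. Otherwise $T_{c_0K}=+\infty$, and $M^*\geq cK$. \qed

\section{Concluding remarks}

For large swarms whose interactions are much stronger than their propulsion, the worst-case amplitude needed to connect two flocks is asymptotically between $M_F/4$ and $M_F/2$. We have not determined the exact constant. Any gain below $1/2$ has to go beyond Lemma \ref{qs}: if $U'(r)=K'r/\ell$ on $[0,\ell]$, with $K'$ close to $M_F$, then every configuration of diameter $\ell$ has $\|F\|\geq K'/2$.

The constant $c$ in Theorems \ref{thm2} and \ref{thm3} is small and has not been computed. We do not know whether exponential control times persist for all amplitudes up to the controllability threshold. It also remains open whether the upper bound of Theorem \ref{thm2} holds without the restriction on the diameter, and whether similar lower bounds hold for mill rings or for potentials with singular repulsion.

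\end{document}
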